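# Symmetry Detection and Symmetry Breaking for Noisy Point Clouds in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks can break symmetry when given an extra input chosen according to the symmetry of the data. This requires fast symmetry detection, and a loss that treats symmetrically related outputs alike. On measured point clouds, both tasks amount to aligning unordered sets with displaced, missing and spurious points. We show that noisy alignment can be solved in time $n^{1+\eta}$ at polynomial resolution, for every $\eta>0$, every fixed dimension and every compact group of orthogonal maps. The noise may be adversarial, and the tolerance and the number of outliers grow by only a polylogarithmic factor. Earlier worst-case algorithms have exponents that grow with the dimension. Our algorithm describes all approximate alignments at once, although they need not form a coset and may be too numerous to list. As consequences we obtain noise-tolerant symmetry detection, symmetry breaking sets and losses. Finally, we prove that the polylogarithmic factor cannot be replaced by an absolute constant unless FPT = W[1].

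## 1 Introduction

Equivariant neural networks are a standard model for molecules, materials and other geometric data. The output of such a network inherits every symmetry of its input (Smidt et al., 2021), so the network alone cannot describe spontaneous symmetry breaking. Xie & Smidt (2024) overcome this with an extra input drawn from a symmetry breaking set (SBS), built from the symmetry group of the data. They leave two computational problems open. The symmetry must be detected quickly, and the loss must be minimized over all symmetrically related targets, even when there are very many.

For unordered point clouds, both problems ask for the group elements that carry one cloud onto another. One class of algorithms assumes exact coordinates, and takes $O(n\log n)$ time in low dimensions (Alt et al., 1988; Kim & Rote, 2016). These algorithms test distances for equality, so an arbitrarily small perturbation or one missing atom can destroy the symmetry they report.

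A second class tolerates noise. These algorithms guess the images of a few points, which takes $n^{\Omega(d)}$ time in dimension $d$ (Cardoze & Schulman, 1998; Goodrich et al., 1999), or they search a fine grid in the group. To our knowledge, no subquadratic worst-case bound was known at polynomial resolution, even for rotations in three dimensions.

In this work we give a noise-tolerant algorithm that runs in almost linear time. The main difficulty is that approximate symmetries do not form a group, because errors add up under multiplication. We show that the basic operations of computational group theory can be performed using only products of bounded length. We then show that logarithmically many small pieces of a cloud control its approximate symmetries near the identity.

The resulting algorithm has three main properties.

1. **Speed.** It takes time $O(n\Delta^\eta)$ for any $\eta>0$, where $\Delta$ is the ratio of the size of the clouds to the tolerance.
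2. **Robustness.** It allows arbitrary displacements up to the tolerance, as well as outliers. It makes no genericity assumption.
3. **Generality.** It applies to every compact group of orthogonal maps, and it finds all alignments.

The price is a polylogarithmic approximation factor. Appendix B discusses this and other limitations.

Section 2 states the problem and the main results. Section 3 develops computation with approximate cosets, and Section 4 treats alignments of small pieces of a cloud. Section 5 combines these into the algorithm. Section 6 compares it with earlier work, and Section 7 applies it to symmetry breaking.

**Notation and proofs.** Conventions and the model of computation are in Appendix A. Proofs are in Appendix C.

## 2 Noisy alignment problem

Fix a compact group $G\le O(d)$. A *cloud* is a finite subset of $\mathbb R^d$. It is *$\sigma$-separated* if distinct points are at distance at least $\sigma$. Vector and tensor features can be stored as extra coordinates, and atom types as a coordinate on which $G$ acts trivially. Thus $d>3$ arises even for data in ordinary space.

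**Definition 2.1 (Alignment).** The *mismatch set* of clouds $A,A'$ at tolerance $r$ is
$$D_r(A,A')=\{x\in A:\operatorname{dist}(x,A')>r\}\cup\{x\in A':\operatorname{dist}(x,A)>r\}.$$
A map $g$ is an *$(\varepsilon,k)$-alignment* of $X$ to $Y$ if $|D_\varepsilon(gX,Y)|\le k$. When $X=Y$, we call it an *$(\varepsilon,k)$-symmetry*.

For $k=0$ this says that the Hausdorff distance $d_H(gX,Y)$ is at most $\varepsilon$.

**Problem.** How quickly can one find all approximate alignments of two clouds?

### 2.1 Two examples

*A distorted ring.* Place $n$ points at the angles $\theta=2\pi i/n$, with radii $1+n^{-1/2}\cos\theta$. Rotation by one step has error $O(n^{-3/2})$, far below the spacing of the points. Some of its powers have error of order $n^{-1/2}$, far above the spacing. So we cannot pass to the group generated by the approximate symmetries.

*Orthogonal rings.* Place regular polygons with $2n/d$ vertices in $d/2$ orthogonal planes. This cloud has at least $(2n/d)^{d/2}$ symmetries. So a fast algorithm must describe its answer implicitly.

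### 2.2 Main results

Both examples suggest describing alignments by short products. For a finite set $T\subset G$ and an odd integer $m$, put
$$\mathcal B_m(T)=\{t_1t_2^{-1}t_3\cdots t_{m-1}^{-1}t_m:\ t_i\in T\}.$$

**Theorem 2.2.** *Fix a compact group $G\le O(d)$ and $\eta>0$. There are constants $m,C$ and a randomized algorithm with the following property. Let $\varepsilon>0$, $k\ge0$ and $\Delta\ge4$. Let $X,Y$ be $(\varepsilon/2)$-separated clouds of at most $n$ points in the ball of diameter $\Delta\varepsilon$ about the origin. In time $O(n\Delta^\eta)$ the algorithm returns a set $T\subset G$ of size $O(\Delta^\eta)$ such that, with $\lambda=(\log\Delta)^C$:*

1. *Every element of $\mathcal B_m(T)$ is a $(\lambda\varepsilon,\lambda k)$-alignment of $X$ to $Y$.*
2. *With probability at least $1-1/\Delta$, every $(\varepsilon,k)$-alignment in $G$ is within $1/\Delta$ of an element of $\mathcal B_m(T)$.*

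*For $k=0$ the algorithm is deterministic and no separation is needed.*

Group elements within $1/\Delta$ of each other agree to within $\varepsilon/2$ on every point of $X$. When $\Delta$ is polynomial in $n$, the running time is $n^{1+\eta'}$ with $\eta'$ as small as we like.

Some loss in the tolerance is unavoidable.

**Theorem 2.3.** *Fix any constant $C\ge1$. Unless FPT = W[1], no algorithm running in time $f(d)(n\Delta)^{O(1)}$, with $f$ computable, can distinguish rational clouds with $\min_{g\in O(d)}d_H(gX,Y)\le\varepsilon$ from those where this minimum exceeds $C\varepsilon$.*

See Appendices C.6 and C.8 for the proofs. Exact congruence of rational clouds does admit a running time of this form (Arvind & Rattan, 2014), so noise changes the complexity of the problem.

## 3 Computing with approximate cosets

Fix an integer $J\ge2$, to be chosen large in terms of $d$ and $\eta$. Set
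$$b=\Delta^{1/(J-1)},\qquad \delta=b^{-J}=\frac1{b\Delta},\qquad m=2J+1.$$
We can afford $b^{O_d(1)}$ operations per point, provided that the exponent does not depend on $J$.

### 3.1 Tables

A coset is closed under the operation $gh^{-1}g'$. An approximate coset survives a limited number of these operations, which motivates the following definition.

**Definition 3.1 (Table).** A *table* is a finite set $T\subset G$. We write $[T]_l$ for the set of elements of $G$ within $l\delta$ of some $\mathcal B_i(T)$ with $i\le l$ odd. We abbreviate $[T]=[T]_m$.

Since the metric on $G$ is bi-invariant, substituting words into words gives
$$T'\subset[T]_l\quad\Longrightarrow\quad [T']_{l'}\subset[T]_{2ll'}.\tag{1}$$

The whole group has a small table. Let $T_G$ consist of the identity, a $b^{-1}$-net of $G$, and a $b^{-i}$-net of the ball of radius $b^{1-i}$ about the identity for each $2\le i\le J$. Every element of $G$ is within $\delta$ of a product of one element from each net. Hence $[T_G]=G$ and $|T_G|\le b^{O_d(1)}$.

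### 3.2 Filtering and intersecting

We use three orthogonal actions: $G$ on vectors, $G$ on $d\times(d+1)$ matrices by left multiplication, and $G\times G$ on $d\times d$ matrices by $(g,h)A=gAh^{-1}$. Tables in $G\times G\le O(2d)$ are defined as above.

**Lemma 3.2 (Filtering).** *There is a constant $M\ge1$ such that the following holds for each of these actions. Let $T$ be a table, let $v,z$ be vectors with $|v|\le1/\delta$, and let $\rho\ge1$. Put $W(\rho)=\{g:|gv-z|\le\rho\}$. In time $(|T|+1)b^{O_d(1)}$ we can compute a table $T'=\operatorname{Filter}(T,v,z,\rho)$ of size $b^{O_d(1)}$ with*
$$[T]\cap W(\rho)\subset[T'],\qquad T'\subset[T]_M\cap W(M\rho).$$

See Appendix C.1 for a proof. The elements that move $v$ by a small amount behave like a subgroup. Shrinking this amount by a factor $b$ acts like passing to a subgroup of index $b^{O_d(1)}$. The resulting chain has constant length, so errors grow by a constant factor.

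**Corollary 3.3 (Intersection).** *Given $l\ge2$ tables $T_1,\dots,T_l$ of size at most $N$, we can compute, in time $lN^2b^{O_d(1)}$, a table $U$ of size $b^{O_d(1)}$ with*
$$\bigcap_i[T_i]\subset[U],\qquad U\subset\bigcap_i[T_i]_\mu,\qquad \mu=l^{O(1)}.$$

See Appendix C.2 for a proof. The loss grows with $l$, so we must intersect only a few tables.

## 4 Local alignments

We rescale so that $\varepsilon=2$. Clouds are then 1-separated and lie in $B(0,\Delta)$. All base points below have norm at most $1/\delta$.

### 4.1 Matches in a window

**Definition 4.1 (Match).** Fix a scale $s$, a slack $a\ge1$ and a budget $k\ge0$. For $\lambda\ge1$, an element $g\in G$ is a *$\lambda$-match* from $(A,p)$ to $(A',p')$ if
$$|gp-p'|\le\lambda a,\qquad |D_\lambda(gA,A')\cap B(p',2s-\lambda a)|\le\lambda k.$$

The condition weakens as $\lambda$ grows. The window shrinks with $\lambda$ because points can cross its boundary.

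**Lemma 4.2 (Composition).** *For fixed $s,a,k$:*

1. *The inverse of a $\lambda$-match is a $2\lambda$-match.*
2. *For $l\ge1$, an element within $l\delta$ of the identity is an $l$-match from any $(A,p)$ to itself.*
3. *A composition of $l$ $\lambda$-matches is a $(3l\lambda)^{d+1}$-match.*

See Appendix C.3 for a proof. With $s=\infty$ and all base points at the origin, the lemma also applies to alignments of whole clouds.

### 4.2 Few windows suffice

Choose $K=O(\log\Delta)$ so that every list of $2^K$ elements of $G$ has two entries within $\delta$ of each other.

**Lemma 4.3.** *Fix $s,a$, and let $\alpha\ge1$ and $\Lambda\ge(18K\alpha)^{d+1}$. Consider windows $(Y,q_1),\dots,(Y,q_K)$, each with its own budget. There are no elements $u_1,\dots,u_K\in G$ such that, for every $i$:*

- *$u_i$ is an $\alpha$-match from each earlier window to itself, and*
- *$u_i$ is not a $\Lambda$-match from the $i$th window to itself.*

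See Appendix C.4 for a proof. This is an approximate form of the fact that a chain of subgroups in a finite group has logarithmic length.

## 5 Constructing the table of alignments

The algorithm recurses on windows. Level $j\in\{1,\dots,J-1\}$ has scale $s_j=b^j$ and slack $a_j=s_j/L$, and we set $a_0=4$. The number $L$ and the thresholds $\Lambda_j\le\Lambda_j'\le\lambda_j$ are polylogarithmic in $\Delta$. Their values are given in Appendix C.5.

A call first guesses the coarse position of the alignment. It then looks for two candidates with the same coarse position that disagree about $Y$. A small window on which they disagree becomes an *anchor*, and only anchors are matched recursively. All guesses share the same anchors, which is what keeps the total work almost linear.

**Algorithm 1.** $\operatorname{Align}(j,p,q,k)$

*Input:* a level $j$, base points $p,q$, and a real budget $k\ge0$. Write $s=s_j$, $a=a_j$, $s'=s/b$ and $a'=a_{j-1}$.

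*Output:* a table of $\lambda_j$-matches from $(X,p)$ to $(Y,q)$ with parameters $s,a,k$.

1. **Count.** Let $n_X=|X\cap B(p,4s)|$ and $n_Y=|Y\cap B(q,3s)|$. If $n_Y>7^dn_X+k$, return $\emptyset$. Otherwise, if $n_X\le k$, return $\operatorname{Filter}(T_G,p,q,a)$.

2. **Branch.** Let $P=[\,p\mid 3sI\,]$. Take a grid of covering radius $a'/4$ in $\mathbb R^{d\times(d+1)}$. A *branch* is a grid point $Z=[\,z\mid 3sW\,]$ with $|z-q|\le2a$ and $\|W\|\le2$. For every branch set $U_Z=T_Z=\operatorname{Filter}(T_G,P,Z,a'/4)$.

3. **Add anchors.** Repeat the following while some $U_Z$ contains $t,t'$ for which
$$E=D_{\Lambda_j}(tt'^{-1}Y,Y)\cap B(q,2s)$$
has more than $\Lambda_j'k$ points.
   - (a) Partition space into grid cubes of diameter $s'$, and draw a uniformly random point of $E$. Let $q'$ be the center of its cube, and let $\nu$ be the number of points of $E$ in that cube. The new anchor is $q'$, with budget $k'=\nu/(2\Lambda_j)$.
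   - (b) Call $\operatorname{Align}(j-1,p',q',k')$ for every $p'\in B(p,3s)$ on a grid of covering radius $a'/2$. Attach to each branch $[\,z\mid3sW\,]$ the table returned for the $p'$ closest to $p+W^\top(q'-z)$.
   - (c) Recompute every $U_Z$ by applying Corollary 3.3 to $T_Z$ and all tables attached to $Z$ so far.

4. **Test.** Return those elements of $\bigcup_ZU_Z$ that are $\lambda_j$-matches from $(X,p)$ to $(Y,q)$.

We call $g\in G$ *feasible* for this call if
$$|gp-q|\le a,\qquad |D_3(gX,Y)\cap B(q,3s)|\le k.$$

**Proposition 5.1.** *Algorithm 1 has the following properties.*

1. *Each call creates fewer than $K$ anchors, and none at level 1. It returns a table $T$ of at most $b^{O_d(1)}$ elements, all of them $\lambda_j$-matches.*
2. *Each fixed feasible $g$ lies in $[T]$ with probability at least $1/2$. If also $D_3(gX,Y)=\emptyset$, then $g\in[T]$ for all choices in Step 3(a).*
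3. *The call $\operatorname{Align}(J-1,0,0,k)$ takes time $nb^{O_d(1)}$.*

See Appendix C.5 for a proof. Theorem 2.2 follows by repeating the top call $O(\log\Delta)$ times.

## 6 Relation to other works

### 6.1 Symmetry breaking and canonicalization

Xie & Smidt (2024) characterize the smallest SBSs that depend only on a given symmetry group. Lawrence et al. (2025) let the set depend on the input and obtain minimal sets from a canonicalization, as Lin et al. (2024) do for frames. These constructions use the exact stabilizer, which noise usually makes trivial. Canonicalizations are also necessarily discontinuous for many actions (Dym et al., 2024). Theorem 2.2 works directly with approximate symmetries.

### 6.2 Geometric matching

Approximate congruence goes back to Alt et al. (1988). Goodrich et al. (1999) obtain constant factors by matching a few base points. Cardoze & Schulman (1998) handle rigid motions in about $n^d$ time. These two algorithms have better approximation factors than ours and also find a pattern inside a larger cloud, but their exponents grow with $d$. Indyk & Venkatasubramanian (2003) give near-linear approximation schemes in the plane. Random models of alignment are studied by Niu et al. (2026), among others.

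Cabello et al. (2008) prove that finding a congruent *subset* is W[1]-hard in the dimension. Theorem 2.3 concerns whole clouds, for which the exact problem is tractable.

### 6.3 Sources of the techniques

Lemma 3.2 adapts Schreier generators and sifting (Sims, 1970) to approximate subgroups. Recursion on cosets follows Luks (1982), and closure under $gh^{-1}g'$ is the structure used by Bulatov & Dalmau (2006) for exact constraints. Lemma 4.3 uses the subset products of Babai & Szemerédi (1984). Anchors resemble the deterministic samples of Vishkin (1991) in string matching. The hardness proof uses short combinations of assignments in the spirit of Dinur et al. (2003).

## 7 Applications

Below, $T$, $m$ and $\lambda$ are as in Theorem 2.2, with the exponent in $\lambda$ increased where needed. The corollaries are proved in Appendix C.7.

### 7.1 Recovering the symmetry group

Let $X_0$ be a $\sigma$-separated cloud with stabilizer $S\le G$. Any $g$ with $d_H(gX_0,X_0)<\sigma/2$ induces a permutation of $X_0$ by rounding to the nearest point. We say that $X_0$ has *margin* $\gamma\le\sigma/2$ if every $g\in G$ with $d_H(gX_0,X_0)<\gamma$ induces the same permutation as some element of $S$.

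**Corollary 7.1.** *Suppose $X$ is obtained by moving each point of $X_0$ by at most $\varepsilon/2$, where $(m+2)(\lambda+1)\varepsilon<\gamma$. From $X$ and $\varepsilon$ we can compute generators of the exact permutation group induced by $S$, deterministically and in time $O(n\Delta^\eta)$.*

### 7.2 Symmetry breaking sets for noisy inputs

Let $f(X,w)$ be a network that takes a cloud and a symmetry breaking object $w\in G$, with $f(gX,gw)=gf(X,w)$ and an orthogonal action on outputs. Suppose it has been trained on one pair, so that $f(X_0,I)=y$. Let $S$ be the stabilizer of $X_0$. We receive a noisy copy $X$ with $d_H(hX_0,X)\le\varepsilon$ for an unknown $h\in G$. The desired outputs are $hsy$ for $s\in S$.

Align $X_0$ to $X$ with $k=0$, and use $\mathcal B_m(T)$ as the SBS. Every $hs$ is within $1/\Delta$ of this set. If $f(\cdot,I)$ is Lipschitz for $d_H$, then every $w\in\mathcal B_m(T)$ satisfies
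$$|f(X,w)-wy|=|f(w^{-1}X,I)-f(X_0,I)|\le\operatorname{Lip}(f)\,\lambda\varepsilon .$$
Thus one training pair yields all the desired outputs, up to these errors. Conversely, every output is close to $huy$ for an approximate symmetry $u=h^{-1}w$ of $X_0$. This is a noisy counterpart of an ideal SBS.

### 7.3 A loss for symmetrically related outputs

For $\sigma$-separated clouds, define the truncated squared error
$$\mathcal L(A,A')=\sum_{x\in A}\min\{\operatorname{dist}(x,A'),\sigma\}^2+\sum_{x\in A'}\min\{\operatorname{dist}(x,A),\sigma\}^2 .$$

**Corollary 7.2.** *Fix $c,\eta>0$. Let the input $X$, the prediction $\hat Y$ and the target $Y$ be clouds of at most $n$ points in the unit ball. Suppose $\hat Y$ and $Y$ are $\sigma$-separated, and $\varepsilon,\sigma\ge n^{-c}$. In time $O(n^{1+\eta})$, with probability at least $1-1/n$, we can find a $(\lambda\varepsilon,0)$-symmetry $g$ of $X$ such that*
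$$\mathcal L(g\hat Y,Y)\le\lambda\Big(\min_h\mathcal L(h\hat Y,Y)+\sigma^2n^{-c}\Big).$$
*Here $h$ ranges over all $(\varepsilon,0)$-symmetries of $X$ in $G$, and $\lambda=(\log n)^{O(1)}$.*

The cost does not depend on how many symmetries the input has. Taking $X=\{0\}$ minimizes over all of $G$.

### 7.4 Translations

**Corollary 7.3.** *Let $X,Y$ be as in Theorem 2.2 and $\varepsilon$-separated. If some Euclidean isometry is an $(\varepsilon,k)$-alignment, then with probability at least $1-1/\Delta$ we can find one that is a $(\lambda\varepsilon,\lambda k)$-alignment in time $O(n\Delta^\eta)$.*

## 8 Conclusion

We have shown that all approximate alignments of two point clouds can be found in almost linear time in every fixed dimension, up to a polylogarithmic factor. This gives worst-case guarantees, on noisy data, for the symmetry detection and the loss that SBSs require.

One open question is whether the factor can be a constant depending on $d$ and $\eta$, which Theorem 2.3 permits. Another is whether a comparably fast and stable SBS can be computed without a reference cloud. It would also be useful to treat untruncated Wasserstein losses.

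## A Notation and conventions

Distances in $G$ use the operator norm $\|\cdot\|$. We write $|\cdot|$ for Euclidean and Frobenius norms and for cardinality. The closed ball $B(p,r)$ is empty if $r<0$. Logarithms have base 2.

Constants in $O(\cdot)$ may depend on $G$ and $J$, but exponents written $O_d(1)$ depend only on $d$. Since $\Delta$ is only an upper bound, we assume that it exceeds any constant we need. In particular, $b$ exceeds any fixed power of $\log\Delta$.

We count arithmetic operations on a real RAM. Rounding to our grids takes $O(\log\Delta)$ operations by binary search. We assume that, for $0<\rho\le2$ and $t\ge1$, we can list a $(\rho/t)$-net of the $\rho$-ball about the identity of $G$ in time $O(t^{d^2})$. The exponential map, together with representatives of the components, supplies such nets. For $O(d)$ and $SO(d)$, the Cayley transform does so with rational arithmetic.

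## B Limitations

The exponent $C$ in Theorem 2.2 grows rapidly with $d$ and $1/\eta$. The result is asymptotic, and we make no claim about performance on small molecules. It is informative when the noise is polylogarithmically below the scale of the features of interest and the fraction of outliers is polylogarithmically small.

The running time is almost linear for polynomial $\Delta$, that is, for coordinates known to $O(\log n)$ bits. The SBS of Section 7.2 uses a reference cloud, and we do not claim to sample it uniformly.

## C Proofs

### C.1 Proof of Lemma 3.2

If $T$ is empty, return the empty table. Otherwise fix $t_0\in T$ and let $F=t_0^{-1}T$.

**Levels.** Put $\rho_i=\max\{\rho,b^{J-i}\}$ for $0\le i\le J$, so that $\rho_J=\rho$. Define
$$\Phi_i(g)=gv/\rho_i\quad(0\le i\le J),\qquad \Phi_{J+i}(g)=(gv/\rho,\ b^ig)\quad(1\le i\le J),$$
and let $|g|_i=|\Phi_i(g)-\Phi_i(I)|$. Since $|g^{-1}h|_i=|\Phi_i(g)-\Phi_i(h)|$, each $|\cdot|_i$ is subadditive and invariant under inversion. These lengths are nondecreasing in $i$, and
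$$|g|_0\le2,\qquad |g|_i\le O(b)(1+|g|_{i-1}),\qquad \|g-I\|\le\delta|g|_{2J}.$$

An *$i$-cell* is the preimage under $\Phi_i$ of a grid cube of diameter 1. Call a set *$i$-small* if its elements are words of length $O(1)$ in $F\cup F^{-1}$ and satisfy $|g|_i=O(1)$. An $(i-1)$-small set meets at most $b^{O_d(1)}$ of the $i$-cells. We apply the next two operations $O(J)$ times, so all implied constants remain bounded.

**Compression.** Let $E$ be $i$-small. For $e=i+1,\dots,2J$, pick one element from every $e$-cell that meets the current set. Then replace each element $x$ by $r^{-1}x$, where $r$ is the pick from its cell. After this round the current set is $e$-small.

Let $E'$ consist of all picks, their inverses and the identity. Then $E'$ is $i$-small and has size $b^{O_d(1)}$. The final remainders are within $O(\delta)$ of the identity. So every element of $E$ is within $O(\delta)$ of a product of $2J$ elements of $E'$.

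**Descent.** Let $E$ be $(i-1)$-small and contain the identity, and let $l=O(1)$. Set $R^0=\{I\}$. For $e=1,\dots,l$, form $R^e$ by picking one element of $ER^{e-1}$ from each $i$-cell that this set meets. Let $E^+$ consist of all elements $r'^{-1}xr$, where $x\in E$, $r\in R^{e-1}$, and $r'\in R^e$ is the pick from the cell of $xr$. Then $E^+$ is $i$-small.

Given $x_1,\dots,x_l\in E$, put $r_0=I$ and let $r_e$ be the pick for $x_er_{e-1}$. Then
$$x_l\cdots x_1=r_l\,(r_l^{-1}x_lr_{l-1})\cdots(r_1^{-1}x_1r_0).$$
Thus every product of $l$ elements of $E$ is an element of $R^l$ times a product of $l$ elements of $E^+$. The set $R^l$ is $(i-1)$-small, and its elements lie in distinct $i$-cells.

**Factorization.** Compress $F$ to obtain $E_0$. Every element of $[T]$ is within $O(\delta)$ of $t_0$ times a product of $O(1)$ elements of $E_0$. For $i=1,\dots,2J$, apply descent to $E_{i-1}$, with $l$ the current bound on the product length. Write $R_i$ for the resulting set $R^l$, and compress $E_{i-1}^+$ to obtain $E_i$.

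It follows that every $g\in[T]$ is within $O(\delta)$ of $t_0R_1\cdots R_{2J}$. Let $R_{2J+1}$ be a $\delta$-net of a large enough ball of radius $O(\delta)$ about the identity. Then
$$\|g-t_0r_1\cdots r_{2J+1}\|\le\delta\quad\text{for some }r_i\in R_i.\tag{2}$$

**Selection.** For $i\le J$, each of $r_{i+1},\dots,r_{2J+1}$ moves $v$ by $O(\rho_i)$. So if the element $g$ in (2) lies in $W(\rho)$, then
$$|t_0r_1\cdots r_iv-z|\le A\rho_i\qquad(1\le i\le J)\tag{3}$$
for a constant $A$. Given $r_1,\dots,r_{i-1}$, condition (3) confines $\Phi_i(r_i)$ to a ball of radius $A$. The elements of $R_i$ lie in distinct cells, so only $O(1)$ of them qualify. We can therefore list by backtracking the set $H$ of all products $t_0r_1\cdots r_J$ that satisfy (3), and $|H|=O(1)$.

Return $T'=H\cup\bigcup_{i>J}HR_i$. Its elements lie in $W(O(\rho))$. They also lie in $[T]_{O(1)}$, because $t_0$ times a word in $F\cup F^{-1}$ is an alternating word in $T$. Finally, every $g\in[T]\cap W(\rho)$ is within $\delta$ of
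$$hr_{J+1}\cdots r_{2J+1}=(hr_{J+1})h^{-1}(hr_{J+2})\cdots h^{-1}(hr_{2J+1})\in\mathcal B_m(T')$$
for some $h\in H$. After the first compression all sets have size $b^{O_d(1)}$, which gives the bounds on time and size. ∎

### C.2 Proof of Corollary 3.3

For two tables, filter $T_1\times T_2\subset G\times G$ with $v=z=I/(\delta\sqrt d)$ and $\rho=1$. Let $U$ be the set of first coordinates of the result.

If $g\in[T_1]\cap[T_2]$, padding the two words to equal length shows that $(g,g)\in[T_1\times T_2]$. This pair fixes $v$, so $g\in[U]$. Conversely, each returned pair $(t,t')$ has $t\in[T_1]_M$, $t'\in[T_2]_M$ and $\|t-t'\|\le M\sqrt d\,\delta$. Hence $U\subset[T_1]_{O(1)}\cap[T_2]_{O(1)}$.

For $l$ tables, merge along a balanced binary tree. By (1), the loss is $O(1)^{\lceil\log l\rceil}=l^{O(1)}$. ∎

### C.3 Proof of Lemma 4.2

For (1), note that $D_\lambda(g^{-1}A',A)=g^{-1}D_\lambda(gA,A')$, and that $g$ maps $B(p,2s-2\lambda a)$ into $B(p',2s-\lambda a)$. For (2), the element moves $p$ and every point of $A$ by at most $l$.

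For (3), let $g_i$ be a $\lambda$-match from $(A_i,p_i)$ to $(A_{i-1},p_{i-1})$. Put $h_0=I$ and $h_i=g_1\cdots g_i$. Then $|h_ip_i-p_0|\le i\lambda a$.

Take $x\in D_{l\lambda}(h_lA_l,A_0)\cap B(p_0,2s-2l\lambda a)$. Starting from $x$, try to walk from one end of the sequence $A_0,h_1A_1,\dots,h_lA_l$ to the other, in steps of length at most $\lambda$. The walk must get stuck. So $x$ is within $l\lambda$ of a point
$$x'\in h_{i-1}D_\lambda(g_iA_i,A_{i-1})$$
for some $i$. As $a\ge1$, this point lies in $B(h_{i-1}p_{i-1},2s-\lambda a)$.

There are at most $l\lambda k$ such points $x'$. By separation, each is within $l\lambda$ of at most $2(2l\lambda+1)^d$ points of $A_0\cup h_lA_l$. Hence there are at most $(3l\lambda)^{d+1}k$ choices of $x$. ∎

### C.4 Proof of Lemma 4.3

Suppose such elements exist. Among the products $u_1^{e_1}\cdots u_K^{e_K}$ with $e\in\{0,1\}^K$, two are within $\delta$ of each other. Let $i$ be the first index at which their exponents differ. Cancelling the common prefix gives $\|u_iv-w\|\le\delta$, where $v$ and $w$ are products of later elements.

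Thus $u_i$ equals $wv^{-1}$ times an element within $\delta$ of the identity. This expresses $u_i$ as a composition of at most $3K$ elements, each a $2\alpha$-match from the $i$th window to itself. By Lemma 4.2 it is an $(18K\alpha)^{d+1}$-match, a contradiction. ∎

### C.5 Proof of Proposition 5.1

**Parameters.** Let $\mu\ge1$ bound the loss in Corollary 3.3 for at most $K$ tables, and put $\beta=\mu M$. Choose $c_d\ge1$ so that any point is within distance 3 of at most $c_d$ centers of grid cubes of diameter 1. Starting from $\lambda_0=1$, define
$$\alpha_j=(24\mu^2\lambda_{j-1})^{d+1},\qquad \Lambda_j=(18K\beta\alpha_j)^{d+1},$$
$$\Lambda_j'=2c_d(2K)^J\Lambda_j,\qquad \lambda_j=(3m^2\Lambda_j')^{d+1}.$$
None of these depends on $L$, so we may set $L=4\lambda_{J-1}$. All of them are polylogarithmic in $\Delta$.

For large $\Delta$ we have $4\le a'\le a$, $\lambda_ja\le s/4$ and $s'\le s/4$. All base points have norm at most $6\Delta$, so $|P|\le1/\delta$ and Lemma 3.2 applies. Since $s/a'\le b^2$, there are $b^{O_d(1)}$ branches.

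**Part 1.** We use induction on $j$.

Suppose the call stops in Step 1 with a nonempty table. Each returned $t$ has $|tp-q|\le Ma$, and its window contains at most $n_X+n_Y\le(7^d+2)k$ mismatches. So $t$ is a $\lambda_j$-match. Elements returned in Step 4 are tested directly. The size bound follows from Lemma 3.2 and Corollary 3.3, so it remains to bound the number of anchors.

While there are fewer than $K$ anchors, we have $U_Z\subset[T_Z]_\mu$. Elements of $T_Z$ carry $P$ to within $Ma'/4$ of $Z$, and these errors add along an alternating word. Therefore, for $t,t'\in U_Z$,
$$|tP-Z|\le\beta a',\qquad |tp-q|\le(\beta+2)a,\qquad |tt'^{-1}q-q|\le6\beta a.\tag{4}$$

Let $j=1$, so that $a'=4$. For $y\in B(q,2s)$, the point $x=t'^{-1}y$ lies in $B(p,3s)$. Hence $x=P\xi$ for some $\xi$ with $|\xi|\le\sqrt2$, and (4) gives
$$|tt'^{-1}y-y|=|(t-t')P\xi|\le12\beta\le\Lambda_1.$$
The same holds with $t$ and $t'$ exchanged. Thus $E$ is empty, and no anchor is created.

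Let $j>1$, and let $u_i=tt'^{-1}$ be the element that creates the $i$th anchor. Consider an earlier anchor $q'$. Both $t$ and $t'$ lie in $[T']_\mu$, where $T'$ is the table attached to their common branch for $q'$. This table consists of $\lambda_{j-1}$-matches from a single $(X,p')$ to $(Y,q')$. So $u_i$ is a composition of at most $4\mu$ matches with parameter $2\mu\lambda_{j-1}$. By Lemma 4.2, it is an $\alpha_j$-match from $(Y,q')$ to itself.

At its own anchor, $u_i$ has $\nu>\Lambda_jk'$ mismatches at tolerance $\Lambda_j$. They lie within distance $s'\le2s'-\Lambda_ja'$ of the center, so $u_i$ is not a $\Lambda_j$-match there. Lemma 4.3 now rules out a $K$th anchor.

**Part 2.** Fix a feasible $g$ and put $\theta=(2K)^{-J}$. We show by induction that the failure probability at level $j$ is at most $(2K)^{j-1}\theta$, which is less than $1/2$.

All but $k$ points of $Y\cap B(q,3s)$ are within 3 of a point of $g(X\cap B(p,4s))$. Separation gives $n_Y\le7^dn_X+k$. So if the call stops in Step 1, it returns the filtered table, and $g\in[T]$.

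Otherwise, fix a branch $Z=[\,z\mid3sW\,]$ with $|gP-Z|\le a'/4$. For any anchor $q'$ we have $|q'-z|\le3s$ and
$$g^{-1}q'=p+g^\top(q'-z)+g^\top(z-gp).$$
Hence $p+W^\top(q'-z)$ is within $a'/2$ of $g^{-1}q'$. Its nearest grid point $p'$ satisfies $|gp'-q'|\le a'$ and $|p'-p|\le2s+s'+a+a'\le3s$. This is the first condition for $g$ to be feasible for the subcall attached to $Z$.

For the second condition, condition on everything before the draw in Step 3(a). For each cube $Q$ that meets $E$, let $\nu_Q=|E\cap Q|$. Let $e_Q$ count the points of $D_3(gX,Y)$ within $3s'$ of the center of $Q$. These balls lie in $B(q,3s)$, so $\sum_Qe_Q\le c_dk$. The condition fails exactly when the chosen cube has $\nu_Q<2\Lambda_je_Q$. Since $|E|>\Lambda_j'k$, this has probability at most
$$\frac{2\Lambda_j\sum_Qe_Q}{|E|}\le\frac{2c_d\Lambda_j}{\Lambda_j'}=\theta .$$
If $D_3(gX,Y)$ is empty, the condition never fails.

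There are no anchors at level 1. At higher levels the subcalls use fresh randomness. So, except with probability at most
$$K\big(\theta+(2K)^{j-2}\theta\big)\le(2K)^{j-1}\theta,$$
we have $g\in[T']$ for every table $T'$ attached to $Z$. Also $g\in[T_Z]$. Corollary 3.3 then gives $g\in[U_Z]$.

It remains to check that, in this event, all of $U_Z$ passes Step 4. When the loop ends, (4) and the stopping rule show that every $tt'^{-1}$ with $t,t'\in U_Z$ is a $\Lambda_j'$-match from $(Y,q)$ to itself. Let $w=t_1t_2^{-1}\cdots t_m$ be a word in $U_Z$ within $m\delta$ of $g$. For any $t\in U_Z$,
$$t=(tt_m^{-1})(t_{m-1}t_{m-2}^{-1})\cdots(t_2t_1^{-1})\,(wg^{-1})\,g.$$
There are at most $m$ factors, and each is an $m\Lambda_j'$-match. By Lemma 4.2, $t$ is a $\lambda_j$-match. Hence $U_Z\subset T$ and $g\in[T]$.

**Part 3.** Give each call the weight $n_X$. A call that passes Step 1 has $n_X\ge1$ and $n_Y=O(n_X)$.

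By (4) and the choice of $L$, its tests involve only points of $X\cap B(p,4s)$ and $Y\cap B(q,3s)$. After sorting these points into grid cells, each test costs $n_X(\log\Delta)^{O(1)}$. The corresponding sets of every subcall are subsets of these two sets, so we can find them by scanning. The work of the call is therefore $n_Xb^{O_d(1)}$, including the subcalls that stop in Step 1 and excluding the others.

For each anchor, a point of $X$ lies in $B(p',4s')$ for $O(L^d)$ grid points $p'$. So the total weight grows by a factor $O(KL^d)$ from one level to the next. There are fewer than $J$ levels, so the total weight is $n(\log\Delta)^{O(1)}\le nb$. ∎

### C.6 Proof of Theorem 2.2

Rescale so that $\varepsilon=2$. Run $\operatorname{Align}(J-1,0,0,k)$ independently $O(\log\Delta)$ times, and let $T$ be the union of the results. For $J$ large in terms of $d$ and $\eta$, Proposition 5.1 gives the bounds on time and size.

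At the top level $s=\Delta$, so the window of a $\lambda_{J-1}$-match contains both clouds. Each $t\in T$ is therefore a $(\lambda_{J-1},\lambda_{J-1}k)$-alignment. By Lemma 4.2 with $s=\infty$, for every polylogarithmic $l$ there is a polylogarithmic $\lambda$ such that
$$\text{every element of }[T]_l\text{ is a }(\lambda\varepsilon,\lambda k)\text{-alignment.}\tag{5}$$
This proves the first claim.

For the second, fix a $\delta$-net of $G$ of size $\Delta^{O(1)}$. It is used only in the analysis. By a union bound, with probability at least $1-1/\Delta$, all its feasible elements lie in $[T]$. Let $g$ be a $(2,k)$-alignment. Its nearest net point agrees with $g$ to within 1 on $X$, and so is feasible. Hence $g$ is within $(m+1)\delta\le1/\Delta$ of $\mathcal B_m(T)$.

For $k=0$, first replace $X$ and $Y$ by maximal 1-separated subsets, chosen greedily with a grid. A $(2,0)$-alignment of the original clouds is a $(3,0)$-alignment of the subsets. By Proposition 5.1, a single run with arbitrary choices puts every such alignment in $[T]$. Returning to the original clouds adds at most 1 to the tolerance in (5). ∎

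### C.7 Proofs of Corollaries 7.1–7.3

**Corollary 7.1.** Align $X$ to itself with $k=0$, using $\eta/2$ in place of $\eta$. Each $t\in T$ has $d_H(tX_0,X_0)\le(\lambda+1)\varepsilon<\gamma$, so it induces a permutation $\pi_t$ that comes from $S$. Since $(\lambda+2)\varepsilon<\sigma/2$, we can read off $\pi_t$ by rounding $tX$ to $X$.

Conversely, each $s\in S$ is an $(\varepsilon,0)$-symmetry of $X$. It therefore agrees on $X_0$, to within $\varepsilon$, with a word $t_1t_2^{-1}\cdots t_m$. This word takes every point to within $m(\lambda+1)\varepsilon$ of its image under $\pi_{t_1}\pi_{t_2}^{-1}\cdots\pi_{t_m}$. The total error is below $\sigma$, so this product is the permutation induced by $s$. ∎

**Corollary 7.2.** Let $h$ attain the minimum $V^*$, and note that $V^*\le2n\sigma^2$. Put $V_0=\sigma^2n^{-c}$. Let $\varepsilon_i=2^{-i}\sigma$ for $0\le i\le l$, where $l=O(\log n)$ is chosen so that $n\varepsilon_l^2\le V_0$.

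Try the $O(\log n)$ values $V=V_0,2V_0,4V_0,\dots$ up to $4n\sigma^2$. For each $V$ and each $i$, compute a table for the $(\varepsilon_i,V/\varepsilon_i^2)$-alignments of $\hat Y$ to $Y$. Also compute a table for the $(\varepsilon,0)$-symmetries of $X$. Use the same $J$ and the same $\Delta=n^{O(1)}$ throughout, and intersect these $l+2$ tables by Corollary 3.3.

Consider the least $V\ge V^*$ that we try. Each mismatch at tolerance $\varepsilon_i$ contributes at least $\varepsilon_i^2$ to the loss, so $h$ satisfies all the conditions. By Proposition 5.1 and $O(\log n)$ repetitions, the intersection table is nonempty with probability at least $1-1/n$.

By (5), any element $g$ of this table is a $(\lambda\varepsilon,0)$-symmetry of $X$, and a $(\lambda\varepsilon_i,\lambda V/\varepsilon_i^2)$-alignment for every $i$. We split $\mathcal L(g\hat Y,Y)$ according to the distance of a point from the other cloud.

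- Distances at most $\lambda\varepsilon_l$ contribute at most $2\lambda^2V$.
- Distances in $(\lambda\varepsilon_i,2\lambda\varepsilon_i]$ contribute at most $4\lambda^3V$ for each $i\ge1$.
- Distances above $\lambda\sigma$ contribute at most $\lambda V$.

Since $V\le2V^*+V_0$, the best element found over all $V$ satisfies the claim, after increasing $\lambda$. ∎

**Corollary 7.3.** We use the classical approximation of translations by rotations of a large sphere. Rescale so that $\varepsilon=1$, and lift $x$ to $(x,R)\in\mathbb R^{d+1}$, where $R$ is a large constant times $\Delta^2$. For $|\tau|\le3\Delta$, let $E_\tau$ rotate $(0,R)$ toward $(\tau,0)$ by the angle $|\tau|/R$. For $Q\in O(d)$ and $|x|\le\Delta$,
$$\big|E_\tau\operatorname{diag}(Q,1)(x,R)-(Qx+\tau,R)\big|=O(\Delta^2/R)\le1.$$

We may assume $\lambda k<|X|+|Y|$, since otherwise any isometry will do. Every alignment under consideration then matches at least one pair of points. So the given isometry $x\mapsto Qx+\tau$ has $|\tau|\le2\Delta$, and it lifts to a $(2,k)$-alignment in $O(d+1)$.

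Apply Theorem 2.2 to $O(d+1)$, with resolution $O(\Delta^2)$ and exponent $\eta/2$. A returned element moves $(0,R)$ by at most $2\Delta$. It therefore has the form $E_\tau\operatorname{diag}(Q,1)$ with $|\tau|\le3\Delta$, and we output $x\mapsto Qx+\tau$. ∎

### C.8 Proof of Theorem 2.3

We reduce from deciding whether a graph has a clique of size $\kappa$, which is W[1]-hard with parameter $\kappa$ (Downey & Fellows, 1995). Take $C$ to be an integer, put $c=C+1$, and assume $\kappa\ge2c$. Identify the vertices with elements of $\mathbb F_p$, where $p\ge5$ is a prime of size linear in the number of vertices.

**Construction.** Let $\mathcal M$ be the set of monomials of degree at most $2c$ in $\kappa$ variables. For $I\subset\{1,\dots,\kappa\}$, let $\mathcal M_I$ consist of the monomials that use only variables in $I$, including the constant 1. For $\alpha\in\mathbb F_p^I$, let $\nu(\alpha)\in\mathbb F_p^{\mathcal M_I}$ list their values at $\alpha$. Any family of at most $2c$ distinct vectors $\nu(\alpha)$ is linearly independent, because a product of fewer than $2c$ affine functions separates one point from the others.

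For each $I$ of size $2c$, form a bipartite graph on two copies of $\mathbb F_p^{\mathcal M_I}$. Join $z$ on the left to $z+\nu(\alpha)$ on the right whenever the entries of $\alpha$ are pairwise adjacent vertices. The *height* of a vertex is its distance from the left copy of 0, truncated at $c+1$.

We work in $\mathbb C^{\mathcal M}\times\mathbb R$, so $d=2|\mathcal M|+1$. Represent a vertex $z$ by the point whose coordinates are $10cp\,e^{2\pi\mathrm i z_u/p}$ for $u\in\mathcal M_I$, zero for the other monomials, and the height of $z$ in the last place. Put the left vertices of all these graphs in $X$ and the right vertices in $Y$.

We also add *pins* to both clouds. Each complex coordinate plane receives two regular $p$-gons centered at the origin and offset by the angle $\pi/(2p)$. The last axis receives one point. The radii of these pins are $R,2R,3R,\dots$, where $R$ is a large constant times $c^2d^2p^2$.

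Here $d$ depends only on $\kappa$ and $C$. The number of points and the radius are at most a function of $\kappa$ and $C$ times $p^{O_C(1)}$.

For $y\in\mathbb F_p^{\mathcal M}$, let $g_y$ rotate each coordinate $u$ by the angle $2\pi y_u/p$, and let $y_I$ be the restriction of $y$ to $\mathcal M_I$.

**A clique gives an alignment.** Let $\alpha$ be a clique and take $y=\nu(\alpha)$. Then $g_y$ preserves the pins. It carries each left vertex to the position of one of its neighbors, apart from a height difference of at most 1. So $d_H(g_yX,Y)\le1$.

**An alignment is close to some $g_y$.** Suppose $d_H(gX,Y)\le C$. As $g$ preserves norms, it maps each pin into the $C$-neighborhood of itself.

Choose two vertices of a polygon at an angle between $\pi/3$ and $2\pi/3$. Distinct chord lengths differ by $\Omega(R/p^2)>2C$. So some symmetry of the polygon agrees with $g$ to within $C$ on these two vertices, and hence to within $O(C/R)$ in norm on their plane. The second polygon excludes reflections, and the remaining pin controls the last axis.

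Thus $\|g-g_y\|=O(dC/R)$ for some $y$. In particular, $g$ and $g_y$ differ by at most 1 on all points other than the pins.

**Decoding.** For each $I$ of size $2c$, the map $g_y$ takes the left copy of 0 to within $c$ of $Y$. The only point of $Y$ that can be this close is the right copy of $y_I$, so that vertex has height at most $c$. Consequently
$$y_I=\sum_\alpha w_I(\alpha)\,\nu(\alpha),\qquad\sum_\alpha w_I(\alpha)=1,$$
where $w_I:\mathbb F_p^I\to\mathbb F_p$ is supported on at most $c$ tuples, each with pairwise adjacent entries.

Summing out variables gives such a representation for every smaller $I$. By linear independence, a representation with support of size at most $c$ is unique. So the functions $w_I$, for $|I|\le2c$, are consistent under summing out variables. In particular, if $I\subset I'$, every supported tuple on $I$ extends to a supported tuple on $I'$.

Start from $I=\emptyset$, whose support has size 1. While adding at most two indices increases the size of the support, add them. This stops with $|I|\le2c-2$. Fix a supported tuple $\alpha$ on $I$. For all $i,j$, the supports on $I$ and on $I\cup\{i,j\}$ have equal size, so $\alpha$ has exactly one supported extension to $I\cup\{i,j\}$.

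Let $\alpha_i$ be the value at $i$ of the unique supported extension to $I\cup\{i\}$. By uniqueness, the extension to $I\cup\{i,j\}$ takes the values $\alpha_i$ and $\alpha_j$. These vertices are therefore adjacent for all $i\ne j$, and we have a clique of size $\kappa$.

We have shown that the optimum is at most 1 if there is a clique, and greater than $C$ otherwise. Rounding the coordinates to multiples of $1/(10d)$ changes the optimum by at most $1/10$. Since $C$ was arbitrary, the theorem follows. ∎
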